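\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Indexability of Electric Vehicle Charging:\\ A Two-Slot Interchange Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The charging of electric vehicles (EVs) with deadlines and Markovian costs was formulated by Yu, Xu, and Tong as a discounted restless multi-armed bandit problem. Their main theorem states that the problem is indexable, that Whittle's index policy is optimal when all chargers may run at once, and that the index has a closed form when the cost is constant. A short, self-contained proof is presented. Charging and then idling leads to the same state as idling and then charging. This observation eliminates the value function and leaves one recursion, visibly increasing in the subsidy, from which all three statements follow.

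Convexity of the non-completion penalty is needed only for the closed form. That formula is proved at every state when the cost does not exceed the charging price. When the cost exceeds the price, it is shown to fail exactly at unfinished EVs with positive laxity, and the correct index is given.
\end{abstract}

\begin{IEEEkeywords}
Deadline scheduling; electric vehicles; indexability; interchange argument; restless bandits; Whittle's index.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{public} charging facility may hold more electric vehicles (EVs) than its power supply can serve at once. Vehicles come and go at random, each has a deadline, and the cost of electricity fluctuates. Since the joint state space is exponential in the number of chargers, it is natural to rank the chargers by an index computed for each one separately.

Whittle's index \cite{Whittle} provides such a ranking if the problem is \emph{indexable}: a larger subsidy for idling must never turn an idle charger back on. Yu, Xu, and Tong \cite{YXT16,YXT18} established this property for EV charging and gave a formula for the index under constant cost. Their model has since become a test case for index learning algorithms \cite{NeurWIN,ABS}.

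The difficulty in proving indexability is that the advantage of idling involves a difference of two value functions, both of which grow with the subsidy. In \cite{YXT16}, this difference is controlled by an induction that carries three auxiliary propositions: monotonicity of the index in the demand, slope bounds on value differences for all demand increments, and concavity of the value function in the demand. A further case analysis gives the formula. We show that one identity can replace all of this.

\subsection{Summary of Results}
We give a new proof of Theorem~1 of \cite{YXT16}. The Bellman equation is expanded over two slots, once in the order passive--active and once in the order active--passive. The two continuation values are equal and cancel. What remains is a recursion for the advantage of idling in which every term is non-decreasing in the subsidy.

Indexability is read off from this recursion, for Markovian costs and with no convexity assumption. The recursion also shows that the advantage is strictly increasing. Hence, when the power limit equals the number of chargers, Whittle's index policy is optimal under any tie-breaking rule. For a constant cost $c_0$ and an increasing convex penalty, the closed form is verified by a short induction.

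One correction to the statement is necessary. The formula is printed in \cite{YXT16} with no restriction on $c_0$, but one of its three lines is false when $c_0$ exceeds the charging price, which is normalized to $1$. We prove the formula in every case in which it is true, and compute the index in the remaining case by a separate argument.

\subsection{Related Work}
The closest work is \cite{YXT16} and its extension \cite{YXT18}. From \cite{YXT16} we take the model, the statement, the plan of studying the advantage of idling by induction on the lead time, and the observation that the chargers decouple when the power limit is inactive. The indexability proof in \cite{YXT18} also relies on slope bounds for value differences, as does the recent sketch by Sharma and Meshram \cite{SM}. No such bounds are needed here.

Nakhleh \emph{et al.} \cite{NeurWIN} show that the advantage is strictly monotone when the cost is fixed, a property they call strong indexability. They compare the action sequences that follow the two initial actions and use properties of the index from \cite{YXT18}. Our recursion gives this property directly, and for Markovian costs. Graczov\'a and Jacko \cite{GJ} earlier treated a related model of perishable inventories, without arrivals, through partial conservation laws. For general sufficient conditions for indexability, see \cite{AM} and the survey \cite{NM}.

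Interchange arguments are classical in scheduling and bandit theory \cite{Gittins}, and are applied to pairs of EVs in \cite{XPT}. Recursions that propagate truncated marginal values go back at least to the sequential assignment problem \cite{DLR}. The contribution here is the use of a two-slot interchange to obtain such a recursion for the advantage in the subsidy problem.

\section{Problem Formulation}\label{sec:model}
This section recalls the model of \cite{YXT16}. We write $y^+=\max\{y,0\}$.

\subsection{The Charging Model}
\subsubsection{State space}
There are $N$ chargers. The state of a charger is a pair of integers $(T,B)$, where $1\le T\le\bar T$ is the lead time of its EV and $0\le B\le\bar B$ is the remaining demand. An empty charger has state $(0,0)$. The laxity of an EV is $T-B$.

All chargers share an exogenous state $x=(c,\tau)$. The charging cost $c$ follows a finite Markov chain, and the period index $\tau$ advances cyclically through finitely many values. Neither is affected by the chargers. We call $s=(T,B,x)$ the extended state of a charger.

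\subsubsection{Action and state evolution}
In each slot a charger is active ($a=1$) or passive ($a=0$). If $T\ge2$, its next state is $(T-1,(B-a)^+)$. If $T\le1$, any EV present leaves, and the next state is drawn from an arrival distribution that may put mass on $(0,0)$. This distribution may depend on the charger and on $\tau$, but not on $B$, on the actions, or on the states of other chargers.

\subsubsection{Reward}
Let $r(x)=1-c$ be the profit from one slot of charging. The reward is
\begin{equation}\label{eq:reward}
R_a(s)=\begin{cases}
0, & B=0,\\
a\,r(x), & B\ge1,\ T\ge2,\\
a\,r(x)-F(B-a), & B\ge1,\ T=1,
\end{cases}
\end{equation}
where the penalty $F$ is increasing and convex, with $F(0)=0$.

\subsection{The Restless Bandit Problem}
At most $M$ chargers can be active in a slot. To make this an equality constraint, one adds $M$ dummy chargers that remain in state $(0,0)$. For a discount factor $0<\beta<1$, the resulting multi-armed bandit (MAB) problem is
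\begin{equation}\label{eq:MAB}
\begin{aligned}
\sup_\pi\quad&\E_\pi\sum_{t=0}^\infty\sum_{i=1}^{N+M}\beta^tR_{a_i[t]}(s_i[t])\\
\text{s.t.}\quad&\sum_{i=1}^{N+M}a_i[t]=M\quad\text{for all }t.
\end{aligned}
\end{equation}

The only outside result we use is the basic theorem of discounted dynamic programming \cite[Ch.~6]{Puterman}. With finitely many states and actions, the optimal value is the unique solution of the Bellman equation, and any policy that always chooses a maximizing action in that equation is optimal.

\section{Whittle's Index}
\subsection{The Subsidy Problem}
Consider one charger, regular or dummy, that is operated without a power limit and is paid $\nu\in\mathbb{R}$ for each passive slot. We omit the charger's label when it is not needed. Let $(\cL_ag)(s)$ be the expected value of $g$ at the next extended state, given state $s$ and action $a$. The value function satisfies $V^\nu=\max\{Q_0^\nu,Q_1^\nu\}$, where
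\begin{equation}\label{eq:Q}
Q_0^\nu=R_0+\nu+\beta\cL_0V^\nu,\qquad
Q_1^\nu=R_1+\beta\cL_1V^\nu .
\end{equation}
The advantage of idling is
\[
f^\nu(s)=Q_0^\nu(s)-Q_1^\nu(s).
\]
The passive action is optimal at $s$ exactly when $f^\nu(s)\ge0$.

\begin{Def}[Indexability \cite{Whittle}]
A charger is indexable if the set $\{s:f^\nu(s)\ge0\}$ grows monotonically from the empty set to the whole state space as $\nu$ runs from $-\infty$ to $+\infty$. Problem \eqref{eq:MAB} is indexable if every charger is.
\end{Def}

\begin{Def}[Whittle's index and policy \cite{Whittle}]
The index of an indexable charger $i$ at state $s$ is $\nu_i(s)=\inf\{\nu:f^\nu(s)\ge0\}$. Whittle's index policy activates, in each slot, $M$ chargers whose indices are largest.
\end{Def}

\subsection{Indexability, Optimality, and Closed Form}

\begin{thm}[{cf.\ \cite[Theorem 1]{YXT16}}]\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold.
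\begin{enumerate}
\item Every charger is indexable, and so is problem \eqref{eq:MAB}.
\item If $M=N$, Whittle's index policy is optimal for \eqref{eq:MAB}, however ties are broken.
\item Dummy chargers have index $0$. If the cost is a constant $c_0$, the index of a regular charger is
\begin{equation}\label{eq:closed}
\begin{cases}
0, & B=0,\\
1-c_0, & 1\le B<T,\\
1-c_0+\beta^{T-1}\delta(B-T+1), & B\ge T\ge1,
\end{cases}
\end{equation}
where $\delta(k)=F(k)-F(k-1)$. The first and third lines hold for all $c_0$, and the second holds for $c_0\le1$.
\end{enumerate}
\end{thm}

\begin{proof}
The three parts are proved in Appendices~\ref{app:index}, \ref{app:opt}, and~\ref{app:closed}, respectively.
\end{proof}

The proofs of the first two parts use no property of $F$ other than $F(0)=0$. They therefore also cover non-convex penalties, such as a fixed fee for any unfinished EV.

\section{Constant Cost Above the Charging Price}
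The condition $c_0\le1$ on the second line of \eqref{eq:closed} cannot be removed. Take $c_0=2$, $\beta=1/2$, $F(B)=B^2$, and $(T,B)=(2,1)$. The formula would give the index $-1$. At $\nu=-1$, however, activating in both slots earns $-1$ up to the deadline, whereas idling first earns at most $-1-1/2$. The active action is thus strictly better. The reason is that a finished charger can avoid a negative subsidy at no cost, which rewards early completion.

The next result gives the index in all such cases. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:loss}
Let the cost be a constant $c_0>1$, and let $1\le B<T$. Put $r=1-c_0$, $\sigma_m=(1-\beta^m)/(1-\beta)$, and
\[
K_m=r\beta^m\sigma_{\min\{B,T-m\}}-\beta^{T-1}F\big((B+m-T)^+\big).
\]
Then the index at $(T,B)$ is
\begin{equation}\label{eq:loss}
\nu^*=\min_{1\le m\le T}\frac{K_0-K_m}{\sigma_m},
\end{equation}
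and $1-c_0<\nu^*<0$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:loss}.
\end{proof}

In the example above, \eqref{eq:loss} gives $\min\{-1/2,-1/3\}=-1/2$.

\section{Conclusion}
The indexability of the discounted EV charging problem comes from the fact that two consecutive actions on the same EV commute. The resulting recursion also leads to the optimality of Whittle's index policy for $M=N$ and to the closed form under constant cost. Together, Theorem~\ref{thm:main} and Proposition~\ref{prop:loss} give the index at every state for every constant cost.

\appendix

\subsection{Proof of Indexability}\label{app:index}
If $B=0$ or $T\le1$, the action has no effect on the next state, so $f^\nu=\nu+R_0-R_1$. That is,
\begin{align}
f^\nu(T,0,x)&=\nu,\label{eq:B0}\\
f^\nu(1,B,x)&=\nu-r(x)-\delta(B),\qquad B\ge1.\label{eq:T1}
\end{align}
All other states are covered by the following identity. In it, $x'$ is the next exogenous state and $\E_x$ is expectation given $x$.

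\begin{lem}[Two-slot interchange]\label{lem:rec}
For $T\ge2$ and $B\ge1$,
\begin{equation}\label{eq:rec}
\begin{aligned}
f^\nu(T,B,x)={}&(1-\beta)\nu-r(x)+\beta\,\E_x\,r(x')\\
&+\beta\,\E_x\max\{f^\nu(T-1,B,x'),0\}\\
&+\beta\,\E_x\min\{f^\nu(T-1,B-1,x'),0\}.
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Drop the superscript $\nu$. The Bellman equation can be written in two ways:
\[
V=Q_1+\max\{f,0\}=Q_0-\min\{f,0\}.
\]
In \eqref{eq:Q}, use the first form after a passive slot and the second after an active slot:
\begin{align*}
Q_0&=R_0+\nu+\beta\cL_0\big(R_1+\beta\cL_1V+\max\{f,0\}\big),\\
Q_1&=R_1+\beta\cL_1\big(R_0+\nu+\beta\cL_0V-\min\{f,0\}\big).
\end{align*}
At $s=(T,B,x)$ we have $\cL_0\cL_1V=\cL_1\cL_0V$. Indeed, if $T\ge3$, both orders of the actions lead to $(T-2,B-1)$. If $T=2$, both lead to a fresh draw from the arrival distribution. In either case the exogenous state ignores the actions.

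Subtracting the two expansions therefore gives, at $s$,
\begin{align*}
f={}&(1-\beta)\nu+R_0-R_1+\beta(\cL_0R_1-\cL_1R_0)\\
&+\beta\cL_0\max\{f,0\}+\beta\cL_1\min\{f,0\}.
\end{align*}
By \eqref{eq:reward}, $R_0-R_1=-r(x)$ and $\cL_0R_1-\cL_1R_0=\E_x\,r(x')$. In the latter, the penalty $F(B-1)$ occurs in both terms when $T=2$ and cancels. This is \eqref{eq:rec}.
\end{proof}

We claim that $f^\nu(s)-(1-\beta)\nu$ is continuous and non-decreasing in $\nu$ for every $s$. This is clear in \eqref{eq:B0} and \eqref{eq:T1}. It passes from $T-1$ to $T$ by \eqref{eq:rec}, because $\max\{\cdot,0\}$ and $\min\{\cdot,0\}$ are continuous and non-decreasing.

Hence $f^\nu(s)$ increases continuously and strictly from $-\infty$ to $+\infty$. Its unique zero is $\nu_i(s)$, and
\begin{equation}\label{eq:sign}
f^\nu(s)\ \text{has the same sign as}\ \nu-\nu_i(s).
\end{equation}
The passive set is thus $\{s:\nu_i(s)\le\nu\}$, which grows from the empty set to the whole finite state space. By \eqref{eq:B0}, the index is $0$ whenever $B=0$, and in particular for dummy chargers. \hfill$\square$

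\subsection{Proof of Optimality for $M=N$}\label{app:opt}
Let $V_i$ and $Q_{i,a}$ be the value and action-value functions of charger $i$ at $\nu=0$, and put $U=\sum_iV_i(s_i)$. The law of a charger's next extended state depends only on its own extended state and action. So, under a joint action $(a_i)$, the current reward plus the discounted expected next value of $U$ equals
\[
\sum_iQ_{i,a_i}(s_i)\le U.
\]
By \eqref{eq:sign}, equality holds if all chargers of positive index are active and all chargers of negative index are passive.

Because the $N$ dummy chargers have index $0$, at most $N$ indices are positive and at least $N$ are non-negative. Any choice of $N$ largest indices therefore gives equality. Thus $U$ solves the Bellman equation of \eqref{eq:MAB}, and Whittle's index policy always chooses a maximizing action. \hfill$\square$

\subsection{Proof of the Closed Form}\label{app:closed}
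The case $B=0$ was settled in Appendix~\ref{app:index}. Put $r=1-c_0$ and $\mu=\nu-r$. By \eqref{eq:B0}--\eqref{eq:rec}, $f^\nu$ does not depend on $x$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:recconst}
\begin{aligned}
f^\nu(T,B)={}&(1-\beta)\mu+\beta\max\{f^\nu(T-1,B),0\}\\
&+\beta\min\{f^\nu(T-1,B-1),0\}.
\end{aligned}
\end{equation}
Set $\delta(k)=0$ for $k\le0$ and $d(T,B)=\beta^{T-1}\delta(B-T+1)$. The last two lines of \eqref{eq:closed} then both read $r+d(T,B)$. Since $F$ is increasing and convex, $\delta$ is non-negative and non-decreasing. Hence, for $T\ge2$,
\begin{equation}\label{eq:d}
\begin{aligned}
d(T,B)&=\beta\,d(T-1,B-1)\\
&\le d(T-1,B-1)\le d(T-1,B).
\end{aligned}
\end{equation}

Let $T,B\ge1$, and suppose that $r\ge0$ or $B\ge T$. We show by induction on $T$ that
\begin{equation}\label{eq:claim}
f^\nu(T,B)=\mu-d(T,B)\quad\text{if }0\le\mu\le d(T,B).
\end{equation}
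Taking $\mu=d(T,B)$ then locates the zero of $f^\nu(T,B)$ and proves \eqref{eq:closed}.

For $T=1$, \eqref{eq:claim} is \eqref{eq:T1}. Let $T\ge2$ and $0\le\mu\le d(T,B)$. The condition ``$r\ge0$ or $B\ge T$'' is inherited by $(T-1,B)$ and $(T-1,B-1)$. By \eqref{eq:d} and the induction hypothesis, the maximum in \eqref{eq:recconst} is $0$, and if $B\ge2$ the minimum is $\mu-d(T-1,B-1)$.

The minimum has this value for $B=1$ as well. In that case $B<T$, so $r\ge0$ and $\mu=d(T,1)=d(T-1,0)=0$, while $f^\nu(T-1,0)=\nu=r\ge0$. Therefore
\begin{align*}
f^\nu(T,B)&=(1-\beta)\mu+\beta\big(\mu-d(T-1,B-1)\big)\\
&=\mu-d(T,B),
\end{align*}
which completes the induction. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}
First we locate $\nu^*$. Since $B<T$, we have $K_0=r\sigma_B$, and the term $m=1$ in \eqref{eq:loss} equals $r(1-\beta^B)<0$. For every $1\le m\le T$,
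\[
r\sigma_m+K_m\le r\sigma_{\min\{m+B,T\}}<r\sigma_B=K_0 .
\]
Hence $r<\nu^*<0$.

Now fix $\nu\in(r,0)$. The optimal value after the deadline does not depend on earlier actions, so the subsidy problem amounts to choosing a sequence of $T$ actions. Given any sequence, first activate every passive slot in which the demand is already zero. This increases the reward because $\nu<0$.

Next, suppose slot $t$ is active and slot $t+1$ is passive, and swap the two actions. The demand is positive in both slots, before and after the swap, and the final demand is unchanged. The reward thus rises by $\beta^t(1-\beta)(\nu-r)>0$. Repeated swaps end in a sequence of $m$ passive slots followed by $T-m$ active slots, whose reward is $\nu\sigma_m+K_m$.

Neither operation changes a passive first slot. So the best reward overall is $\max_{0\le m\le T}(\nu\sigma_m+K_m)$, and the best reward with a passive first slot is the same maximum over $1\le m\le T$. The passive action is therefore optimal if and only if $\nu\sigma_m+K_m\ge K_0$ for some $m\ge1$, that is, if and only if $\nu\ge\nu^*$. As $\nu^*$ lies inside $(r,0)$, \eqref{eq:sign} identifies it as the index. \hfill$\square$

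\end{document}
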